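# A short proof of Hansen's perturbation bound for the truncated SVD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen's perturbation bound for the truncated singular value decomposition (TSVD) solution of a least squares problem is given a short, self-contained proof. The bound applies when the matrix perturbation is smaller than the gap in the singular values at the truncation index, and its constants are unchanged. The appeal to Wedin's sin θ theorem is replaced by the factorization of one scalar difference of squares. Two corrections to the original statement are shown to be necessary: the variant normalized by the right-hand side is false in general, and the sharper bound for truncation at the rank of the matrix needs the assumption that the rank is preserved.

Key words: truncated singular value decomposition, least squares, perturbation bounds, principal vectors.

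## 1. Introduction

The subject of this paper is the sensitivity of the TSVD solution $x_k$ of the problem

$$\min \|b-Ax\| , \qquad A\in R^{m\times n} , \quad m\ge n , \tag{1}$$

to errors in $A$ and $b$. All norms are 2-norms, and $\langle y,z\rangle=y^Tz$. Hansen [5, Theorem 3.4] extended Wedin's least squares bound [8] to $x_k$, for perturbations of $A$ smaller than the gap $\sigma_k-\sigma_{k+1}$. He identifies this as his new main result, and it is the theorem reproved here. Theorem and equation numbers in [5] refer to the 1986 manuscript.

Hansen's proof has two parts. The first is a short identity for the error, which is retained here. The second contains the difficulty: a bound for the rotation of the singular subspaces. That bound [5, Theorem 3.3] is stated without proof and rests on Wedin's sin θ theorem [7]. Below it is derived by computing one inner product for $A$, computing the same inner product for the perturbed matrix, and subtracting. Only the SVD and Weyl's inequality for singular values are assumed.

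Section 2 fixes the notation. Section 3 contains the proof, followed by two $2\times2$ examples which show where the statement in [5] must be corrected. Section 4 is independent of Section 3 and gives a brief proof of Hansen's comparison of the TSVD with Tikhonov regularization [5, Theorem 5.2].

The shortest earlier proofs of the subspace bound known to the author are of two kinds. The standard one, cf. Chen, Chi, Fan & Ma [1, Section 2.4.3], uses block identities to estimate the left and right subspace angles in terms of each other, and then solves the coupled inequalities. Lyu & Wang [6, Section 3] avoid the coupling. They express the angles by Hadamard products involving differences of squared singular values, and bound these products by a separate lemma. Their argument is the closest to the present one, and the cancellation of a sum against a difference of squares already occurs in it. The use of extremal vectors for a pair of subspaces is also classical, cf. Davis [2] and Davis & Kahan [3] for symmetric matrices. The contribution here is to form the difference of squares at one pair of such vectors. The cancellation then takes place between two numbers, so that neither the coupled inequalities nor the Hadamard product lemma is needed.

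## 2. The truncated SVD and its projections

Let $A=U\Sigma V^T$ be an SVD, with singular values $\sigma_1\ge\dots\ge\sigma_n$, and put $\sigma_{n+1}=0$. Fix $k$ with $\sigma_k>0$, and let $U_k$ and $V_k$ consist of the first $k$ columns $u_i$ and $v_i$ of $U$ and $V$. The TSVD solution and its residual are

$$x_k=A_k^+b , \qquad r_k=b-Ax_k , \qquad\text{where}\quad A_k^+=\sum_{i=1}^k\sigma_i^{-1}v_iu_i^T . \tag{2}$$

The orthogonal projections $P=V_kV_k^T$ and $Q=U_kU_k^T$ satisfy

$$A_k^+A=P , \quad A_k^+Q=A_k^+ , \quad \|A_k^+\|=1/\sigma_k , \quad Px_k=x_k , \quad Qr_k=0 . \tag{3}$$

If $Py=y$ and $Pz=0$, then expansion in the singular vectors gives

$$\langle Ay,Az\rangle=0 , \qquad \|Ay\|\ge\sigma_k\|y\| , \qquad \|Az\|\le\sigma_{k+1}\|z\| . \tag{4}$$

The same holds with $A^T$ and $Q$ in place of $A$ and $P$.

The perturbed data are $\tilde A=A+E$ and $\tilde b=b+e$, and a tilde marks every quantity formed from them. If $\tilde A$ has multiple singular values, any of its SVDs may be used. Weyl's inequality [4, p. 286] reads

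$$|\sigma_i-\tilde\sigma_i|\le\|E\| \quad\text{for all } i . \tag{5}$$

As in [5], let

$$\kappa_k=\sigma_1/\sigma_k , \qquad \eta_k=\|E\|/\sigma_k , \qquad \omega_k=\sigma_{k+1}/\sigma_k . \tag{6}$$

## 3. Perturbation bounds for the TSVD

The first theorem is Wedin's estimate, in the form needed here.

**Theorem 3.1.** *Suppose that $\sigma_k>\tilde\sigma_{k+1}$. Then*

$$\|(I-\tilde P)P\|=\|\tilde P(I-P)\|\le\frac{\|E\|}{\sigma_k-\tilde\sigma_{k+1}} , \tag{7}$$

*and the same holds for $Q$ and $\tilde Q$.*

*Proof.* Let $c$ be the smallest singular value of the square matrix $V_k^T\tilde V_k$, and hence also of its transpose. Thus $c$ is the minimum of $\|\tilde Py\|$ over unit vectors in the range of $P$, and also the minimum of $\|Py\|$ over unit vectors in the range of $\tilde P$. By Pythagoras' theorem, both norms in (7) equal $t=(1-c^2)^{1/2}$.

The singular vectors belonging to $c$, multiplied by $V_k$ and $\tilde V_k$, give unit vectors $p=Pp$ and $\tilde p=\tilde P\tilde p$ with $\tilde Pp=c\tilde p$ and $P\tilde p=cp$. The vector $q=p-c\tilde p$ therefore satisfies

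$$(I-\tilde P)p=q , \qquad Pq=t^2p , \qquad \|q\|=t .$$

Put $\alpha=t\|Ap\|$ and $\beta=\|\tilde Aq\|$. The orthogonality in (4), for $A$ and for $\tilde A$, gives $\langle Ap,Aq\rangle=\alpha^2$ and $\langle\tilde Ap,\tilde Aq\rangle=\beta^2$. Subtraction yields

$$\alpha^2-\beta^2=-\langle Ap,Eq\rangle-\langle Ep,\tilde Aq\rangle\le\|E\|\,(\alpha+\beta) . \tag{8}$$

Hence $\alpha-\beta\le\|E\|$ (trivially so if $\alpha=\beta=0$). By (4), $\alpha\ge t\sigma_k$ and $\beta\le t\tilde\sigma_{k+1}$, which proves (7). The same argument for $A^T$ and $\tilde A^T$ gives the result for $Q$ and $\tilde Q$. □

The main result follows by means of Hansen's error identity, Eq. (11) below.

**Theorem 3.2.** *Suppose that $\|E\|<\sigma_k-\sigma_{k+1}$ and $x_k\ne0$. Let $D=\|A\|\,\|x_k\|$, or any smaller positive number, such as $\|Ax_k\|$. Then*

$$\frac{\|x_k-\tilde x_k\|}{\|x_k\|}\le\frac{\kappa_k}{1-\eta_k}\left[\frac{\|E\|}{\|A\|}+\frac{\|e\|}{D}+s\,\frac{\|r_k\|}{D}\right]+s , \tag{9}$$

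*where*

$$s=\frac{\eta_k}{1-\eta_k-\omega_k} . \tag{10}$$

*If in addition $k=\operatorname{rank}(A)=\operatorname{rank}(\tilde A)$, then (9) holds with $s=\eta_k$.*

*Proof.* By (5), $\tilde\sigma_k\ge\sigma_k(1-\eta_k)>0$ and $\sigma_k-\tilde\sigma_{k+1}\ge\sigma_k(1-\eta_k-\omega_k)>0$. The bound in (7) is thus at most $s$. This is also true in the special case, where $\tilde\sigma_{k+1}=0$.

Apply $\tilde A_k^+$ to $\tilde b=\tilde Ax_k-Ex_k+e+r_k$ and use (3):

$$\tilde x_k-x_k=\tilde A_k^+(-Ex_k+e+\tilde Qr_k)-(I-\tilde P)x_k . \tag{11}$$

Since $r_k=(I-Q)r_k$ and $x_k=Px_k$, Theorem 3.1 gives

$$\|\tilde x_k-x_k\|\le\frac{\|E\|\,\|x_k\|+\|e\|+s\|r_k\|}{\sigma_k(1-\eta_k)}+s\|x_k\| .$$

Divide by $\|x_k\|$ and insert $1/\sigma_k=\kappa_k/\|A\|$. □

The two cases of Theorem 3.2 are Eqs. (26) and (27) of [5], with the denominators $\|A\|\,\|x_k\|$ and $\|Ax_k\|$ allowed there. The statement differs from that in [5] in two respects, and both changes are necessary.

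First, [5] also asserts the bounds with $D=\|b\|$. Theorem 3.2 covers this choice whenever $\|b\|\le\|A\|\,\|x_k\|$, but in general it is false. Take

$$A=\operatorname{diag}(1,0) , \quad k=1 , \quad E=0 , \quad b=(1,1)^T , \quad e=(1,0)^T .$$

Then $x_1=(1,0)^T$ and $\tilde x_1=(2,0)^T$. The relative error is $1$, while the right-hand side of (9) with $D=\|b\|$ is $1/\sqrt2$.

Second, the special case is stated in [5] without the condition on $\operatorname{rank}(\tilde A)$. The proof of [5, Theorem 3.2] treats that condition as a consequence of $\|E\|<\sigma_k$. This is correct for $k=n$, but otherwise the rank can increase, and the bound can then fail. Take

$$A=\operatorname{diag}(1,0) , \quad k=1 , \quad E=\operatorname{diag}(-0.6,\,0.5) , \quad b=(1,5)^T , \quad e=0 .$$

Then $x_1=(1,0)^T$ and $\tilde x_1=(0,10)^T$, so the relative error exceeds $10$. With $s=\eta_1=0.6$, the right-hand side of (9) is at most $9.6$ for each of the three denominators. The general value (10) of $s$ remains valid when the rank increases.

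Finally, every proof of Theorem 3.2 must in effect prove a subspace estimate. Let $H$ and $E$ be symmetric, let $H$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$, and suppose that $\|E\|<\mu_k-\mu_{k+1}$. Take $A=H+\tau I$ with $\tau$ large, a unit vector $x=Px$, and $b=Ax$, $e=Ex$. Then $x_k=x$, $r_k=0$ and $\tilde x_k=\tilde Px$. As $\tau\to\infty$, (9) becomes

$$\|(I-\tilde P)x\|\le\frac{\|E\|}{\mu_k-\mu_{k+1}-\|E\|} ,$$

which is a standard form of the Davis–Kahan sin θ bound [3]. This is why the simplification has been sought in Theorem 3.1.

## 4. TSVD and Tikhonov regularization

The Tikhonov solution of (1) is $A_\lambda^Ib$, where $A_\lambda^I=(A^TA+\lambda^2I)^{-1}A^T$. The next result is [5, Theorem 5.2], with the approximate location of the first minimizer made precise. The reduction to two monotone functions is Hansen's, but the quadratic equation in his appendix need not be solved.

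**Theorem 4.1.** *Suppose that $\sigma_{k+1}>0$, and let $\lambda$ range over $[\sigma_{k+1},\sigma_k]$. Then*

$$\frac{\omega_k^{1/2}}{1+\omega_k^{1/2}}\le\min_\lambda\frac{\|A_\lambda^I-A_k^+\|}{\|A_k^+\|}\le\frac{\omega_k^{1/2}}{1+\omega_k^{3/2}} , \tag{12}$$

*and the minimizer lies between $\lambda_0=(\sigma_k^3\sigma_{k+1})^{1/4}$ and $\lambda_0(1+\omega_k^{1/2})^{1/2}$. Moreover,*

$$\min_\lambda\|A(A_\lambda^I-A_k^+)\|=\frac{\omega_k}{1+\omega_k} , \tag{13}$$

*with minimizer $\lambda=(\sigma_k\sigma_{k+1})^{1/2}$.*

*Proof.* Write $\omega=\omega_k$ and $z=\lambda^2/\sigma_k^2\in[\omega^2,1]$. In the singular bases, $A_\lambda^I-A_k^+$ is diagonal. Its entries have moduli $\lambda^2/(\sigma_i(\sigma_i^2+\lambda^2))$ for $i\le k$ and $\sigma_i/(\sigma_i^2+\lambda^2)$ for $i>k$. The first group is largest at $i=k$. Since $\sigma_{k+1}\le\lambda$, the second is largest at $i=k+1$. Both statements remain true after multiplication by $\sigma_i$. The quantities minimized in (12) and (13) are therefore $\max\{f,g\}$ and $\max\{f,h\}$, where

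$$f(z)=\frac{z}{1+z} , \qquad g(z)=\frac{\omega}{\omega^2+z} , \qquad h(z)=\frac{\omega^2}{\omega^2+z} .$$

For an increasing and a decreasing function, the minimum of their maximum lies between their two values at any given point. The point $z=\omega^{1/2}$ gives (12). The point $z=\omega$, where $f=h$, gives (13).

Since $f\le g$ at $\omega^{1/2}$ and $f\ge g$ at $1$, the minimizer in (12) is the point of $[\omega^{1/2},1]$ where $f=g$. There $z^2-\omega=\omega(1-\omega)z$, and division by $z+\omega^{1/2}$ gives $z-\omega^{1/2}\le\omega$. This is the stated range for $\lambda$. □

If $\sigma_{k+1}=0$, both minima are zero at $\lambda=0$, with $A_0^I$ understood as the limit $A^+=A_k^+$.

## 5. Conclusion

For $\|E\|<\sigma_k-\sigma_{k+1}$, Hansen's perturbation bound, normalized by $\|A\|\,\|x_k\|$ or $\|Ax_k\|$, follows from Weyl's inequality, the error identity (11) and the scalar inequality (8). No Sylvester equation, coupling of left and right subspaces, or quoted sin θ theorem is required. The same argument gives the sharper classical bound when $A$ and $\tilde A$ both have rank $k$.
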